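# A nonmonotone truncated Newton–Krylov method with R-quadratic convergence at degenerate stationary points of subanalytic functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We describe a deterministic truncated Newton–Krylov method for minimizing a $C^2$ function with a compact level set. It alternates a nonmonotone linesearch phase with an extrapolation along a regularization path. As for the method of Fasano and Lucidi, all limit points of its outer iterates are stationary, and they satisfy the second order necessary conditions when suitable negative curvature directions are supplied. If the function is also subanalytic (for instance real analytic or semialgebraic), we prove that the whole sequence converges, from any starting point, at an R-quadratic rate. Each sufficiently late iteration uses one Hessian, one function value, and a bounded number of gradients and Krylov solves. The limit need not be isolated, its Hessian may have any rank, and no error bound or Łojasiewicz exponent is prescribed. The result is asymptotic, assumes exact arithmetic, and has constants that depend on the problem. We also show that a Łojasiewicz inequality alone does not allow any deterministic method to guarantee such a rate.

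**Keywords:** Truncated Newton methods, negative curvature, singular Hessian, superlinear convergence, subanalytic functions, Puiseux expansions.

## 1 Introduction

This paper deals with the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f$ is of class $C^2$ and its Hessian is accessed through products with vectors. Fasano and Lucidi [10] proposed for (1.1) the algorithm `ALA`, which combines conjugate gradient (CG) directions, negative curvature directions and nonmonotone stabilization. Their Theorem 3.1 states that every limit point is stationary, and that it satisfies the second order necessary conditions if an additional negative curvature direction is available. That theorem gives neither convergence of the whole sequence nor a rate. Already for $f(t)=t^4$, `ALA` can converge sublinearly (see Section 4).

Convergence of the whole sequence is usually derived from the Łojasiewicz inequality

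$$\|\nabla f(x)\|\ge\kappa\,|f(x)-f(x^*)|^{\vartheta}, \tag{1.2}$$

which holds near every stationary point $x^*$ of an analytic function, for some $\vartheta<1$ [1, 2]. The resulting rates depend on $\vartheta$. For cubic regularization they are superlinear if $\vartheta<2/3$, linear if $\vartheta=2/3$, and sublinear otherwise [23]. The function $t^4$ has $\vartheta=3/4$.

Faster rates at singular solutions are known under specific growth conditions. Under an error bound, or (1.2) with $\vartheta=1/2$, cubic regularization converges quadratically [22] and trust regions with truncated CG converge superlinearly [18]. Fourth order growth permits a nearly linear rate for a gradient method [7]. Tensor methods are superlinear under uniform convexity, if derivatives of high enough order are used [8]. Worst-case bounds, such as [19] for Newton–CG and the recent [13], are uniform over a function class but polynomial in the inverse accuracy.

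We obtain a doubly exponential decrease of the error for **every** subanalytic $C^2$ function with a compact level set. For each such problem, accuracy $\epsilon$ is reached with $O(\log\log(1/\epsilon))$ evaluations of $f$, $\nabla f$ and $\nabla^2f$. To our knowledge, no earlier globally convergent minimization method has been shown to have this property, even for analytic functions. We add two ingredients to the framework of [10].

(a) The linesearch iteration is applied to $f(x)+\frac\mu2\|x-c\|^2$, where $c$ is an *anchor* and $\mu\downarrow0$.

(b) Several close points on a path of stationary points of this function are computed with a single Hessian. They are then extrapolated, in the variable $\mu^{1/m}$, from $\mu$ to $\mu^2$. The integer $m$ is found by trial.

Both have precedents. Ingredient (a), with a generic anchor, is the homotopy of Chow, Mallet-Paret and Yorke [6]. The fractional extrapolation in (b) is the idea behind the power series endgame of Morgan, Sommese and Wampler [16], the work closest to ours. Related reparametrizations appear in interior point methods [21, 3], and the reuse of one Jacobian goes back to [20]. Deflation [14] restores local quadratic convergence at isolated singular roots of polynomial systems, by means of higher derivatives and rank decisions.

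Our contribution is to show that, for generic anchors, the accuracy needed to stay on the path is a *fixed* power of $\mu$, whatever the singularity. A bounded amount of work then recovers that accuracy at $\mu^2$, so the extrapolation can be repeated indefinitely. We also give a globalization that enters this regime with no knowledge of the singularity.

Section 2 constructs the directions and trial points. Section 3 states the algorithm and the main theorem. Section 4 discusses implementation and the limits of the result. The convergence proofs are in the Appendix.

Norms are Euclidean or spectral, and $A\succeq0$ means that $A$ is positive semidefinite. A function is *subanalytic* if its graph is a subanalytic set [4]. Arithmetic is exact throughout.

## 2 The generation of search directions and trial points

Our standing hypothesis is that of [10].

**Assumption 1.** *The function $f$ is $C^2$ on $\mathbb R^n$, and $\mathcal L_0=\{x:f(x)\le f(x_0)\}$ is compact.*

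Second order information enters through a rule $x\mapsto\hat s(x)\in\mathbb R^n$. Either $\hat s\equiv0$, or $\hat s$ satisfies the following condition. It is the curvature requirement of [10, Assumption 2], written for a rule instead of a sequence.

**Assumption 2.** *The map $\hat s$ is bounded on bounded sets. If $\nabla f(\bar x)=0$ and $\nabla^2f(\bar x)\not\succeq0$, there is $\tilde\epsilon>0$ such that $\hat s(x)^T\nabla^2f(x)\hat s(x)\le-\tilde\epsilon$ for all $x$ near $\bar x$.*

For $\|c-x_0\|\le1$ and $0<\mu\le1/4$ define

$$\varphi_{c,\mu}(x)=f(x)+\frac\mu2\|x-c\|^2,\qquad \theta(\mu)=\frac1{\log_2(1/\mu)}. \tag{2.1}$$

Note that $\theta(\mu)\le1/2$ and $\theta(\mu^2)=\theta(\mu)/2$, and that every positive power of $\mu$ is $o(\theta(\mu))$. We call $x$ *admissible for $(c,\mu)$* if

$$\|\nabla\varphi_{c,\mu}(x)\|\le\mu^3, \tag{2.2}$$

$$\hat s(x)^T\nabla^2\varphi_{c,\mu}(x)\hat s(x)\ge-\theta(\mu), \tag{2.3}$$

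$$\varphi_{c,\mu}(x)\le\varphi_{c,\mu}(x_0)+\theta(\mu). \tag{2.4}$$

To reach an admissible point we use the directions of [10, Scheme 1]. Given $g\neq0$, a symmetric $A$ and a fixed $\varepsilon\in(0,2)$, apply CG to $Ad=-g$ with $p_0=-g$. Stop at the first direction with $|p_i^TAp_i|<\varepsilon\|p_i\|^2$, which is discarded, or by any truncation rule after at least one step. If $p_0$ is discarded, set $z=-g$. Otherwise form, from the retained directions,

$$d=-\sum_{p_i^TAp_i>0}\frac{g^Tp_i}{p_i^TAp_i}\,p_i,\qquad s=-\sum_{p_i^TAp_i<0}\frac{g^Tp_i}{|p_i^TAp_i|}\,p_i,$$

and let $z\in\{d,s\}$ give the smaller value of $g^Tz+\frac12z^TAz$. As in [10, Proposition 2.1],

$$\|z\|\le\kappa_1\|g\|,\qquad g^Tz\le-\kappa_2\|g\|^2, \tag{2.5}$$

where $\kappa_1,\kappa_2>0$ depend only on $n$, $\varepsilon$ and a bound on $\|A\|$.

Indeed, this is clear for $z=-g$. Otherwise there are at most $n$ summands, each of norm at most $\|g\|/\varepsilon$, and the term $i=0$ gives $g^T(d+s)\le-\|g\|^2/\|A\|$. By conjugacy the two model values are $\frac12g^Td$ and $\frac32g^Ts$, so $g^Tz\le\frac14g^T(d+s)$.

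> **Scheme A (linesearch phase)**
>
> **Data.** $\varphi=\varphi_{c,\mu}$, a point $y_0$ with $\varphi(y_0)\le\varphi(x_0)$, constants $\beta,\gamma\in(0,1)$, and an integer $M\ge0$.
>
> **For** $t=0,1,\dots$, let $g=\nabla\varphi(y_t)$, $A=\nabla^2\varphi(y_t)$ and $F_t=\max\{\varphi(y_i):\max(0,t-M)\le i\le t\}$.
>
> 1. If $y_t$ satisfies (2.2) and (2.3), return $y_t$.
> 2. If (2.2) fails, compute $z$ as above. Take the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ with $\varphi(y_t+\alpha z)\le F_t+\gamma\alpha g^Tz$.
> 3. If only (2.3) fails, choose $z=\pm\hat s(y_t)$ with $g^Tz\le0$. Take the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ with $\varphi(y_t+\alpha z)\le\varphi(y_t)+\frac\gamma2\alpha^2z^TAz$.
> 4. Let $y_{t+1}$ be $y_t+\alpha z$, or any point with no larger value of $\varphi$.

The last instruction permits longer steps along negative curvature directions. Define the compact set

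$$\mathcal K_0=\mathcal L_0\cup\{x:\|x-x_0\|\le2\}.$$

**Proposition 2.1.** *Scheme A stops after finitely many steps at a point of $\mathcal K_0$ that is admissible for $(c,\mu)$.*

**Proof.** If $\varphi(y)\le\varphi(x_0)$, then $f(y)\le f(x_0)$ or $\|y-c\|\le\|x_0-c\|$. In either case $y\in\mathcal K_0$. The values $F_t$ do not increase, so all $y_t$ lie in $\mathcal K_0$ and satisfy (2.4). In particular the directions $z$ are bounded.

In instruction 2, (2.5) gives $g^Tz\le-\kappa_2\mu^6$. In instruction 3, $g^Tz\le0$ and $z^TAz<-\theta(\mu)$. By Taylor's formula and the uniform continuity of $\nabla\varphi$ and $\nabla^2\varphi$ on bounded sets, both linesearch tests hold for all $\alpha\le\bar\alpha$, with $\bar\alpha>0$ independent of $t$.

Hence $\varphi(y_{t+1})\le F_t-\sigma$ for a fixed $\sigma>0$, and so $F_{t+M+1}\le F_t-\sigma$. Since $\varphi$ is bounded below on $\mathcal K_0$, the scheme stops. □

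The second scheme tries to pass from $\mu$ to $\mu^2$ without evaluating $f$. Its matrix may be indefinite, so the Krylov solver is MINRES. On a nonsingular symmetric system MINRES terminates within $n$ iterations.

> **Scheme B (extrapolation)**
>
> **Data.** $x$, $c$, $\mu$, and an integer $m\ge1$ with $12m\mu^2\le1$. Set $A=\nabla^2f(x)+\mu I$.
>
> **For** $i=0,\dots,6m$, set $\nu_i=\mu-i\mu^3$, $\tau_i=\nu_i^{1/m}$ and $y_i=x$, and repeat the following $12m+4$ times.
>
> 1. Compute $r=\nabla\varphi_{c,\nu_i}(y_i)$.
> 2. Find by MINRES a vector $d$ with $\|Ad+r\|\le\mu^2\|r\|$. If $n$ iterations do not suffice, quit with no output.
> 3. Replace $y_i$ by $y_i+d$.
>
> **Return**
> $$y=\sum_{i=0}^{6m}\lambda_iy_i,\qquad \lambda_i=\prod_{l\ne i}\frac{\mu^{2/m}-\tau_l}{\tau_i-\tau_l}. \tag{2.6}$$

## 3 The Path Extrapolation Algorithm

The Path Extrapolation Algorithm (`PEA`) keeps its outer iterate $x_k$ admissible for the current anchor and parameter. An iteration has three parts.

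*Computation of a trial point.* Scheme B is run with $m=1,2,\dots$, up to a bound $\ell$, until it gives a short step with a small residual.

*Acceptance.* An admissible trial point is accepted even if $f$ increases. As in [11, 10], a shrinking bound on the step length controls these moves.

*Restart.* If no point is accepted, $\ell$ increases and Scheme A is called with the next anchor.

The anchors come from a list $c_1,c_2,\dots$ with $\|c_\ell-x_0\|\le1$. We call the list *recurrent* if each point $x_0+u$, with $u\in\mathbb Q^n$ and $\|u\|\le1$, occurs infinitely often. Such a list can be fixed independently of $f$.

> **PEA (Path Extrapolation Algorithm)**
>
> **Step 0.** Set $k=\ell=1$ and $\mu_1=1/4$. Obtain $x_1$ from Scheme A for $(c_1,\mu_1)$, started at $x_0$.
>
> **Step 1.** For $m=1,\dots,\ell$, run Scheme B with data $(x_k,c_\ell,\mu_k,m)$. Stop at the first output $y$ such that
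> $$\|\nabla\varphi_{c_\ell,\mu_k^2}(y)\|\le\mu_k^6,\qquad \|y-x_k\|\le\theta(\mu_k)\,\mu_k^{1/(2m)}. \tag{3.1}$$
>
> **Step 2.** If such a $y$ was found and is admissible for $(c_\ell,\mu_k^2)$, set $x_{k+1}=y$ and $\mu_{k+1}=\mu_k^2$, and go to Step 4.
>
> **Step 3.** Increase $\ell$ by one and set $\mu_{k+1}=\mu_k/2$. Obtain $x_{k+1}$ from Scheme A for $(c_\ell,\mu_{k+1})$, started at whichever of $x_k$ and $x_0$ has the smaller value of $\varphi_{c_\ell,\mu_{k+1}}$.
>
> **Step 4.** Increase $k$ by one and go to Step 1.

At Step 1 we have $\ell\le k$ and $\mu_k\le2^{-k-1}$. Thus $12m\mu_k^2\le1$, and by Proposition 2.1 the algorithm defines an infinite sequence.

**Theorem 3.1.** *Let Assumption 1 hold, let $\hat s$ vanish identically or satisfy Assumption 2, and let $\{x_k\}$ be generated by* `PEA`.

*(a) The sequence is bounded. Every limit point $x^*$ lies in $\mathcal L_0$ and satisfies $\nabla f(x^*)=0$.*

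*(b) Under Assumption 2, every limit point also satisfies $\nabla^2f(x^*)\succeq0$.*

*(c) Suppose that $f$ is subanalytic and the list of anchors is recurrent. Then Step 3 is executed finitely often, and there are a point $x^*$, a number $q\in(0,1)$ and integers $k_0,N$ such that*

$$\|x_k-x^*\|\le q^{\,2^k}\qquad\text{for all }k\ge k_0. \tag{3.2}$$

*Each iteration $k\ge k_0$ needs one new evaluation of each of $f$, $\nabla^2f$ and $\hat s$, at most $N$ gradients, and at most $N$ Krylov solves, all with the same matrix.*

*(d) If $f$ is subanalytic, the conclusions of (c) also hold for the constant list $c_\ell\equiv c$, for every anchor $c$ outside a closed set of measure zero that depends only on $f$ and $x_0$. For such $c$, if $f$ is a polynomial of degree $D\ge2$, one can take $N=113(D-1)^{3n}$.*

**Proof.** See Section 5. □

Parts (a) and (b) retain the conclusions of [10, Theorem 3.1] on limit points. Parts (c) and (d) are the improvement. Since $N$ does not depend on $k$, the rate is superlinear even when measured per gradient evaluation, with R-order at least $2^{1/N}$.

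In particular, for a fixed problem as in (c), the bounds $\|x_k-x^*\|\le\epsilon$ and $\|\nabla f(x_k)\|\le\epsilon$ are reached after $O(\log\log(1/\epsilon))$ evaluations and Krylov solves. Each solve uses at most $n$ Hessian–vector products.

## 4 Implementation issues and limits of the result

Scheme B stores only a fixed number of $n$-vectors, since the sum (2.6) can be accumulated. However, its weights can be as large as a constant times $\mu^{-12m}$, so an implementation would need a precision that grows with the required accuracy. We make no claim about floating point behavior and report no experiments. We also give no bound on $k_0$ or on the work done before it. Theorem 3.1 therefore complements the worst-case bounds of [19, 13] and does not replace them.

Some change to `ALA` is necessary for (3.2). Take $f(t)=t^4$ and $x_0>0$ with $12x_0^2<\varepsilon$. Then `ALA` always selects the negative gradient, with a stepsize at most one. Hence $x_k>x_{k+1}\ge x_k-4x_k^3>0$, and $x_k$ is bounded below by a positive multiple of $k^{-1/2}$. In contrast, for $c\ne0$ the solution of $4t^3+\mu(t-c)=0$ is an analytic function of $\mu^{1/3}$ near zero. Scheme B exploits this with $m=3$.

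The next result shows that subanalyticity cannot be replaced by (1.2).

**Proposition 4.1.** *Consider any deterministic method on $\mathbb R$ that evaluates $f,f',f''$ at successively chosen points $t_0,t_1,\dots$. There is a nonnegative $f\in C^3(\mathbb R)$, with compact level sets and a unique stationary point $t^*$, such that $f(t^*)=0$, $|f'|\ge\kappa f^{3/4}$ on $\mathbb R$ for some $\kappa>0$, and*

$$|t_j-t^*|\ge\tfrac38\,8^{-j}\qquad\text{for all }j.$$

**Proof.** Fix $\psi\in C^\infty(\mathbb R)$ with $\psi(u)=u^4$ for $|u|\ge1$, $\psi(u)=(u-\frac12)^4$ for $|u-\frac12|\le\frac14$, and $\psi'(u)\ne0$ for $u\ne\frac12$. Put $h_j=8^{-j}$, $a_0=0$ and $f_0(t)=t^4$.

Suppose that $f_j(t)=(t-a_j)^4$ for $|t-a_j|\le2h_j$, and let $I_j=[a_j-h_j,a_j+h_j]$. Given $t_j$, choose $\omega\in\{-1,1\}$ with $\omega(t_j-a_j)\le0$. Define

$$f_{j+1}(t)=h_j^4\,\psi\big(\omega(t-a_j)/h_j\big)\quad\text{on }I_j,\qquad a_{j+1}=a_j+\omega h_j/2,$$

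and let $f_{j+1}=f_j$ outside $I_j$. Answer the query using $f_{j+1}$. The inductive property is preserved, $I_{j+1}\subset I_j$, and $\operatorname{dist}(t_j,I_{j+1})\ge\frac38h_j$.

The $C^3$ norm of $f_{j+1}-f_j$ is $O(h_j)$, so $f_j$ converges to some $f\in C^3$. Since $f=f_{j+1}$ outside $I_{j+1}$, all answers are consistent with $f$.

Let $\{t^*\}=\bigcap_jI_j$. On $I_j\setminus I_{j+1}$ we have $0<f\le h_j^4$ and $|f'|\ge\kappa h_j^3$, where $\kappa\in(0,4]$ depends only on $\psi$. Outside $I_0$ we have $f(t)=t^4$. All the assertions follow. □

## 5 Appendix

Here we prove Theorem 3.1 through four lemmas. Let

$$\mathcal K=\{x:\operatorname{dist}(x,\mathcal K_0)\le1\}.$$

Fix an open ball $B$ containing all points at distance at most one from $\mathcal K$, and let $L=\max_{\bar B}\|\nabla^2f\|$.

**Lemma 5.1.** *For every $k\ge1$, the point $x_k$ lies in $\mathcal K$ and is admissible for the current pair $(c_\ell,\mu_k)$.*

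**Proof.** Admissibility follows from Step 2 and Proposition 2.1. Scheme A returns points of $\mathcal K_0$. During a run of accepted extrapolations, $\theta(\mu_k)$ starts at a value at most $1/2$ and is halved at each iteration. By (3.1), the total displacement during the run is at most one. □

We call a set or map *definable* if it is globally subanalytic. If $f$ is subanalytic, the restrictions of $f$, $\nabla f$ and $\nabla^2f$ to any closed ball are definable. We use three known facts.

**(S1) Cell decomposition** [9, 15]. Finitely many definable sets admit a compatible cylindrical decomposition into finitely many analytic definable cells. Definable bijections preserve dimension. A definable subset of $\mathbb R^n$ of dimension less than $n$ has a closure of measure zero.

**(S2) Puiseux's theorem with parameters** ([17]; it also follows from the preparation theorem in [15]). Let $U\subset\mathbb R^n$ be an open cell, and let $h$ be bounded, analytic and definable on an analytic cell $\{(a,\nu):a\in U,\ 0<\nu<b(a)\}$. There are an integer $m\ge1$ and a definable $E\subset U$ with $\dim E<n$ such that, for each $c\in U\setminus E$, the function $h(a,\tau^m)$, $\tau>0$, extends analytically to a neighborhood of $(c,0)$.

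**(S3) Hölder continuity** [4, 9]. A continuous definable map on a compact set is Hölder continuous with some positive exponent.

For $0<\nu<1$ put $G_\nu(x)=x+\nabla f(x)/\nu$. This is the anchor for which $x$ is stationary at parameter $\nu$, because

$$\nabla\varphi_{c,\nu}(x)=\nu\,(G_\nu(x)-c). \tag{5.1}$$

On $B$, the map $\nabla\varphi_{c,\nu}$ has Lipschitz constant $L+1$, and $G_\nu$ has Lipschitz constant $(L+1)/\nu$.

**Lemma 5.2.** *Let $f$ be subanalytic. There is a closed set $Z\subset\mathbb R^n$ of measure zero with the following property. For each $c\notin Z$ there are an open ball $V$ centered at $c$, a number $\bar\mu\in(0,1)$, finitely many integers $m_j\ge1$, and maps $Y_j$ analytic near $\bar V\times[0,\bar\mu^{1/m_j}]$, such that the maps*

$$X_j(a,\nu)=Y_j(a,\nu^{1/m_j})$$

*satisfy the following for $a\in V$ and $0<\nu\le\bar\mu$.*

*(1) The points $X_j(a,\nu)$ are distinct and are exactly the solutions $x\in B$ of $G_\nu(x)=a$.*

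*(2) $\big(\nabla^2f(X_j(a,\nu))+\nu I\big)\,\partial_aX_j(a,\nu)=\nu I$.*

*(3) The sets $X_j(V,\nu)$ are disjoint, and every nonempty connected subset of $B\cap G_\nu^{-1}(V)$ lies in one of them.*

*(4) If $f$ is a polynomial of degree $D\ge2$, then $m_j\le(D-1)^n$.*

**Proof.** The set

$$\Gamma=\{(a,\nu,x)\in\mathbb R^n\times(0,1)\times B:\ G_\nu(x)=a\}$$

is in definable bijection with $(0,1)\times B$, so it has dimension $n+1$. Apply (S1) to $\Gamma$ and $\{\nu=0\}$, with the variables ordered as $(a,\nu,x)$.

Let $U$ be an open cell of the induced decomposition of $a$-space, and let $W=\{a\in U,\ 0<\nu<b(a)\}$ be the cell immediately above $U\times\{0\}$. Since $\dim W=\dim\Gamma$, the cells of $\Gamma$ over $W$ are disjoint graphs of analytic definable maps $X_j:W\to B$.

Apply (S2) to the coordinates of these maps. Let $Z$ be the closure of the union of all the exceptional sets and all the non-open cells of $a$-space. It has measure zero by (S1). For $c\notin Z$, let $m_j$ be the least positive integer for which $X_j(a,\tau^{m_j})$ has an analytic extension $Y_j$ near $(c,0)$. Taking $V$ and $\bar\mu$ small gives (1).

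Differentiating the identity $\nabla f(X_j)+\nu(X_j-a)=0$ with respect to $a$ gives (2). In particular $\partial_aX_j$ is invertible, so each $X_j(V,\nu)$ is open. By (1) these sets partition $B\cap G_\nu^{-1}(V)$, which proves (3).

For (4), write $m=m_j$. The identity

$$\nabla f(Y_j(a,\tau))+\tau^m(Y_j(a,\tau)-a)=0$$

extends to complex $(a,\tau)$ near $(c,0)$. Hence the $m$ points $Y_j(a,\zeta\tau)$, with $\zeta^m=1$, solve the same polynomial system.

No two of these maps coincide identically. Otherwise the series of $Y_j$ would contain only powers of $\tau^e$ for some divisor $e>1$ of $m$, contrary to the minimality of $m$. So the $m$ points are distinct for some $(a,\tau)$ with $\tau\ne0$. Differentiation in $a$ shows, as in (2), that they are nonsingular solutions, hence isolated. Bézout's bound gives $m\le(D-1)^n$. □

Since $\partial_aX_j$ is bounded, (2) shows that the inverse of the regularized Hessian is $O(1/\nu)$ along every path, however degenerate its endpoint is. This is why the fixed tolerance in (2.2) suffices.

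In the next two lemmas $f$ is subanalytic and the anchor $c\notin Z$ is fixed. The constants in $O(\cdot)$, and the meaning of "small $\mu$", may depend on $f,x_0,c$ and $\hat s$, but not on $x$ or $\mu$. They can be taken the same for the finitely many indices $j$. Put $\bar x_j=Y_j(c,0)\in\bar B$. Letting $\nu\downarrow0$ in $\nabla f(X_j(c,\nu))=-\nu(X_j(c,\nu)-c)$ gives $\nabla f(\bar x_j)=0$.

**Lemma 5.3.** *Let $\mu$ be small, and let $x\in\mathcal K$ satisfy (2.2). There is an index $j$ such that, with $m=m_j$, Scheme B with data $(x,c,\mu,m)$ returns a point $y$, and*

$$\|x-\bar x_j\|=O(\mu^{1/m}),\qquad \|y-x\|=O(\mu^{1/m}),\qquad \|\nabla\varphi_{c,\mu^2}(y)\|=O(\mu^{6+1/m}). \tag{5.2}$$

**Proof.** *Location of $x$.* By (2.2) and (5.1), the point $a_0=G_\mu(x)$ satisfies $\|a_0-c\|\le\mu^2$. Thus $a_0\in V$, and $x=X_j(a_0,\mu)$ for some $j$. Drop this index and write $\xi(\nu)=X(c,\nu)$. The derivatives of $Y$ of each fixed order are bounded, so

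$$\|x-\xi(\mu)\|=O(\mu^2),\qquad \|\xi(\nu)-\bar x\|=O(\nu^{1/m}). \tag{5.3}$$

This proves the first estimate in (5.2).

Let $P=\partial_aX(a_0,\mu)$. By Lemma 5.2(2), the matrix $A$ of Scheme B is invertible, with $A^{-1}=P/\mu$ and $\|P\|=O(1)$. Hence every call of MINRES succeeds.

*The corrections.* Fix $\nu=\nu_i\in[\mu/2,\mu]$. Since $\nu/\mu=1-i\mu^2$, we have $0\le\tau_0-\tau_i\le i\mu^2$. Consequently

$$\|x-\xi(\nu)\|=O(\mu^2),\qquad \Big\|\partial_aX(c,\nu)-\frac\nu\mu P\Big\|=O(\mu^2). \tag{5.4}$$

Moreover $\nabla\varphi_{c,\nu}(x)=\nabla\varphi_{c,\mu}(x)-i\mu^3(x-c)$. So, for a constant $C_0$ and small $\mu$, the point $v=x$ satisfies

$$\|v-\xi(\nu)\|\le\mu^{3/2},\qquad \|\nabla\varphi_{c,\nu}(v)\|\le C_0\mu^3. \tag{5.5}$$

Consider one correction $d$ from any $v$ satisfying (5.5), and write $r=\nabla\varphi_{c,\nu}(v)$. The closed ball of radius $\mu^{3/2}$ about $\xi(\nu)$ lies in $B$. Its image under $G_\nu$ is within $2(L+1)\mu^{1/2}$ of $c$, and so lies in $V$. By Lemma 5.2(3), this ball is contained in $X(V,\nu)$. Therefore

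$$v=X(a,\nu),\qquad a=c+r/\nu,\qquad \|a-c\|=O(\mu^2).$$

Put $w=Ad+r$, so that $\|w\|\le\mu^2\|r\|$. Then

$$d=-\frac\nu\mu P(a-c)+\frac1\mu Pw,\qquad v-\xi(\nu)=\partial_aX(c,\nu)(a-c)+O(\|a-c\|^2).$$

Adding these relations and using (5.4), we obtain

$$\|v+d-\xi(\nu)\|=O(\mu^2\|a-c\|)+O(\mu\|r\|)=O(\mu\|r\|). \tag{5.6}$$

Since $\nabla\varphi_{c,\nu}(\xi(\nu))=0$, the new residual is also $O(\mu\|r\|)$. For small $\mu$, the point $v+d$ therefore satisfies (5.5) again.

By induction, the distance to $\xi(\nu)$ after $t$ corrections is $O(\mu^{3+t})$ for $1\le t\le12m+4$. The final points thus satisfy

$$\|y_i-Y(c,\tau_i)\|=O(\mu^{12m+7}). \tag{5.7}$$

*The extrapolation.* The nodes $\tau_i$ and the target $\mu^{2/m}$ lie in $[0,\tau_0]$. On $(0,\mu]$ the derivative of $\nu^{1/m}$ is at least $\tau_0/(m\mu)$. Hence distinct nodes are at least $\tau_0\mu^2/m$ apart, and

$$|\lambda_i|\le(m/\mu^2)^{6m}.$$

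By (5.7), replacing each $y_i$ by $Y(c,\tau_i)$ changes the sum (2.6) by $O(\mu^7)$. The modified sum is the value at $\mu^{2/m}$ of the polynomial that interpolates $Y(c,\cdot)$ at the $6m+1$ nodes. The Lagrange remainder formula, applied to each coordinate, bounds its error by $O(\tau_0^{6m+1})$. Thus

$$\|y-\xi(\mu^2)\|=O(\mu^7)+O(\mu^{6+1/m})=O(\mu^{6+1/m}).$$

Together with (5.3), this gives the second estimate in (5.2), and in particular $y\in B$. The third estimate follows because $\nabla\varphi_{c,\mu^2}$ vanishes at $\xi(\mu^2)$ and is $(L+1)$-Lipschitz on $B$. □

**Lemma 5.4.** *Let $m^*$ be the largest of the $m_j$, or $1$ if there are none. There is $\mu^*>0$ such that, at every iteration with $c_\ell=c$, $\ell\ge m^*$ and $\mu_k\le\mu^*$, Step 1 stops with some $m\le m^*$ and Step 2 accepts its output.*

**Proof.** Write $x=x_k$ and $\mu=\mu_k$. By Lemma 5.1, Lemma 5.3 applies and gives an index $j$. For small $\mu$, (5.2) implies (3.1) for $m=m_j$. So Step 1 stops at some $m\le m_j$, with an output $y$ satisfying (3.1). Whether or not $m=m_j$, we have $y\in B$ and

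$$\|y-\bar x_j\|\le\mu^{1/(2m)}+\|x-\bar x_j\|=O(\mu^{1/(2m_j)}). \tag{5.8}$$

The first inequality in (3.1) is (2.2) for $(c,\mu^2)$. It remains to check (2.4) and (2.3).

Admissibility of $x$ gives

$$f(x)\le f(x_0)+\frac\mu2+\theta(\mu),\qquad \hat s(x)^T\nabla^2f(x)\hat s(x)\ge-\theta(\mu)-\mu\|\hat s(x)\|^2. \tag{5.9}$$

There are finitely many points $\bar x_j$, and $\|x-\bar x_j\|=O(\mu^{1/m_j})$. For small $\mu$, (5.9) therefore excludes every $j$ with $f(\bar x_j)>f(x_0)$. Under Assumption 2 it also excludes every $j$ with $\nabla^2f(\bar x_j)\not\succeq0$.

From $f(\bar x_j)\le f(x_0)$ and (5.8) we get

$$\varphi_{c,\mu^2}(y)\le\varphi_{c,\mu^2}(x_0)+O(\mu^{1/(2m_j)}).$$

The last term is $o(\theta(\mu^2))$, so (2.4) holds.

If $\hat s\equiv0$, condition (2.3) is trivial. Otherwise $\nabla^2f(\bar x_j)\succeq0$. Let $\eta>0$ be a Hölder exponent of $\nabla^2f$ on $\bar B$, given by (S3). Then (5.8) yields

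$$\hat s(y)^T\nabla^2\varphi_{c,\mu^2}(y)\hat s(y)\ge-O(\mu^{\eta/(2m_j)})\ge-\theta(\mu^2)$$

for small $\mu$. Hence $y$ is admissible for $(c,\mu^2)$. □

**Proof of Theorem 3.1.** By Lemma 5.1 the sequence lies in the compact set $\mathcal K$, and $\mu_k\to0$. Condition (2.2) gives

$$\|\nabla f(x_k)\|\le\mu_k^3+\mu_k\|x_k-c_\ell\|\to0.$$

The inequalities (5.9) use only admissibility, so they hold at every $x_k$ without subanalyticity. The first shows that all limit points lie in $\mathcal L_0$, which completes (a). The second is incompatible with Assumption 2 along any subsequence converging to a stationary point whose Hessian is not positive semidefinite. This proves (b).

Now let $f$ be subanalytic, and let $Z$ be the set of Lemma 5.2. Its complement is open and dense, so a recurrent list contains some $c\notin Z$ infinitely often. The same is true of a constant list with $c\notin Z$. Fix such a $c$, and take $m^*$ and $\mu^*$ from Lemma 5.4.

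Suppose that Step 3 is executed infinitely often. Then the counter reaches a value $\ell\ge m^*$ with $c_\ell=c$ and $2^{-\ell-1}\le\mu^*$. Since $\mu_k\le2^{-k-1}\le2^{-\ell-1}$, Lemma 5.4 shows that every iteration from then on is accepted at Step 2. This is a contradiction.

Hence there are $k_0$ and $\bar\ell$ such that $\ell=\bar\ell$ and $\mu_{k+1}=\mu_k^2$ for all $k\ge k_0$. For these $k$, (3.1) gives

$$\sum_{i\ge k}\|x_{i+1}-x_i\|\le\mu_k^{1/(2\bar\ell)}\sum_{i\ge k}\theta(\mu_i)\le\mu_k^{1/(2\bar\ell)}.$$

So $\{x_k\}$ converges to a point $x^*$. Since $\mu_k=\mu_{k_0}^{2^{k-k_0}}$, estimate (3.2) holds with $q=\mu_{k_0}^{1/(2^{k_0+1}\bar\ell)}$.

An iteration $k\ge k_0$ evaluates $f$, $\nabla^2f$ and $\hat s$ only at the accepted point, and all its linear systems have the matrix $\nabla^2f(x_k)+\mu_kI$. A trial with index $m$, including the test (3.1), takes at most

$$(6m+1)(12m+4)+1\le113m^2$$

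gradients, and no more Krylov solves. We may thus take $N=113\bar\ell^{\,3}$. This proves (c) and the first assertion of (d).

Finally, consider a constant list with $c\notin Z$. For large $k$, Step 1 uses only indices $m\le m^*$. This is immediate if $\bar\ell<m^*$, and follows from Lemma 5.4 otherwise. After increasing $k_0$ we may therefore take $N=113(m^*)^3$. For a polynomial of degree $D\ge2$, Lemma 5.2(4) gives $m^*\le(D-1)^n$, which completes (d). □

For background on the algebraic tools, including Bézout's bound for isolated solutions, see [5]. The behavior of the unmodified Newton iteration at singular roots is surveyed in [12].

## References

[1] P.-A. Absil, R. Mahony and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions, *SIAM Journal on Optimization*, 16:531–547, 2005.

[2] H. Attouch and J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features, *Mathematical Programming*, 116:5–16, 2009.

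[3] S. Basu and A. Mohammad-Nezhad. On the complexity of analyticity in semi-definite optimization, *Advances in Applied Mathematics*, 2024.

[4] E. Bierstone and P. D. Milman. Semianalytic and subanalytic sets, *Publications Mathématiques de l'IHÉS*, 67:5–42, 1988.

[5] A. J. Sommese and C. W. Wampler. *The Numerical Solution of Systems of Polynomials Arising in Engineering and Science*, World Scientific, 2005.

[6] S.-N. Chow, J. Mallet-Paret and J. A. Yorke. Finding zeroes of maps: homotopy methods that are constructive with probability one, *Mathematics of Computation*, 32:887–899, 1978.

[7] D. Davis, D. Drusvyatskiy and L. Jiang. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth, arXiv:2409.19791, 2024.

[8] N. Doikov and Yu. Nesterov. Local convergence of tensor methods, *Mathematical Programming*, 193:315–336, 2022.

[9] L. van den Dries and C. Miller. Geometric categories and o-minimal structures, *Duke Mathematical Journal*, 84:497–540, 1996.

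[10] G. Fasano and S. Lucidi. A nonmonotone truncated Newton–Krylov method exploiting negative curvature directions, for large scale unconstrained optimization: complete results, INSEAN Technical Report 2008-035/rt.

[11] L. Grippo, F. Lampariello and S. Lucidi. A class of nonmonotone stabilization methods in unconstrained optimization, *Numerische Mathematik*, 59:779–805, 1991.

[12] A. Griewank. On solving nonlinear equations with simple singularities or nearly singular solutions, *SIAM Review*, 27:537–563, 1985.

[13] C. He and S. Zhang. Proximal point Newton methods for nonconvex optimization, arXiv:2610.36256, 2026.

[14] A. Leykin, J. Verschelde and A. Zhao. Newton's method with deflation for isolated singularities of polynomial systems, *Theoretical Computer Science*, 359:111–122, 2006.

[15] J.-M. Lion and J.-P. Rolin. Théorème de préparation pour les fonctions logarithmico-exponentielles, *Annales de l'Institut Fourier*, 47:859–884, 1997.

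[16] A. P. Morgan, A. J. Sommese and C. W. Wampler. A power series method for computing singular solutions to nonlinear analytic systems, *Numerische Mathematik*, 63:391–409, 1992.

[17] W. Pawłucki. Le théorème de Puiseux pour une application sous-analytique, *Bulletin of the Polish Academy of Sciences, Mathematics*, 32:555–560, 1984.

[18] Q. Rebjock and N. Boumal. Fast convergence of trust-regions to non-isolated minima via analysis of CG on indefinite matrices, arXiv:2311.07404, 2023.

[19] C. W. Royer, M. O'Neill and S. J. Wright. A Newton-CG algorithm with complexity guarantees for smooth unconstrained optimization, *Mathematical Programming*, 180:451–488, 2020.

[20] V. E. Shamanskii. A modification of Newton's method, *Ukrainian Mathematical Journal*, 19:118–122, 1967.

[21] J. Stoer, M. Wechs and S. Mizuno. High order infeasible-interior-point methods for solving sufficient linear complementarity problems, *Mathematics of Operations Research*, 23:832–862, 1998.

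[22] M.-C. Yue, Z. Zhou and A. M.-C. So. On the quadratic convergence of the cubic regularization method under a local error bound condition, *SIAM Journal on Optimization*, 29:904–932, 2019.

[23] Y. Zhou, Z. Wang and Y. Liang. Convergence of cubic regularization for nonconvex optimization under KŁ property, *Advances in Neural Information Processing Systems*, 31, 2018.
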